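# On the Price of Context Order in Bandit Experiments with Concave Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many arms, a bandit experiment can be protected against day-of-week confounding at little cost: deconfounded Thompson sampling has a simple regret bound that ignores both the order of the contexts and the delay of the rewards. We ask whether such protection survives when adaptivity is needed to reach the best rate. In our model, arms are points of a convex body in $\mathbb R^p$, such as vectors of prices. Contexts come from a finite set, noise is Gaussian, and the mean reward is bounded, concave in the arm and linear in the context.

We determine the minimax simple regret for *every* context sequence, up to logarithmic factors and constants that depend on the model but not on the sequence. It is the square root of a recursively discounted posterior variance. This holds for all continuous concave rewards when there is no delay, and for smooth, strongly concave rewards under any delay. The rate is attained without looking at the current context, and knowing the whole sequence in advance does not improve it. Reordering the same contexts can change the exponent of the rate.

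## 1 Paper Summary

An adaptive experiment gains efficiency by concentrating its measurements near the best arm. When contexts arrive in long runs, it may have to measure one context before it has seen the others, and hence before it can tell where the best arm is. The following example shows what is at stake.

**Example 1** (Choosing the start day). *A retailer wants to set one price for the whole week. Expected revenue is a concave function of price, with one unknown curve on weekdays and another on weekends. The best price maximizes the average of the two curves with weights $5/7$ and $2/7$. The experiment has $T$ customers, with equally many on each day, and the price may be changed after every customer. Our results give the following rates, up to logarithmic factors.*

| Schedule | Minimax simple regret |
|---|---|
| One week, Monday to Sunday | $T^{-2/5}$ |
| One week, Wednesday to Tuesday | $T^{-12/25}$ |
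| $\lceil\log\log T\rceil$ weeks, same total traffic | $T^{-1/2}$ |

*The three schedules contain exactly the same contexts. Under each of them, a nonadaptive design has worst-case regret of order at least $T^{-1/3}$.*

### 1.1 A Model of Contextual Experiments with Concave Rewards

We start from the model of Anonymous [2021], which is also developed by Qin and Russo [2022]. Rewards are linear in an observed context, and contexts arrive in any order. The goal is to select one arm that performs well for a known population with mean context $X_{\rm pop}$. For $k$ arms and a Gaussian prior, those papers bound the Bayesian simple regret of deconfounded Thompson sampling (DTS) by $\tilde O(\sqrt{kV})$. With unit noise variance,

$$V=X_{\rm pop}^\top\Big(\Sigma^{-1}+\sum_{t=1}^T x_tx_t^\top\Big)^{-1}X_{\rm pop}. \tag{1}$$

Neither the order of the contexts nor the delay enters (1).

For unrelated arms, however, uniform allocation has essentially the same guarantee. The bound therefore does not tell us whether the *gains* from adaptivity survive confounding. To address that question, we keep the context model and take a continuum of arms with concave rewards. Adaptivity then improves the worst-case rate by a power of $T$.

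### 1.2 Failure of Order-Free Guarantees

Without contexts, concave rewards can be optimized at rate $\tilde O(T^{-1/2})$ in any fixed dimension [Agarwal et al., 2013]. Even against adversarial reward sequences, cumulative regret of order $\sqrt T$, up to logarithms and a polynomial in $p$, is attainable [Bubeck et al., 2017]. One might therefore expect a simple regret bound of order $\sqrt V$. Example 1 shows that no algorithm satisfies one.

The closest earlier results treat particular schedules.

- Eichner et al. [2019], building on Arjevani and Shamir [2015], show that block-cyclic data obstruct convex optimization. Their lower bounds use a dimension that grows with the sample size and depend only on the number of cycles.
- Duchi et al. [2018] study a stationary objective queried in a few nonadaptive batches. Exponents of the form in (3) below, and nested hard instances that produce them, originate in their work.
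- Simchowitz et al. [2018] show that adaptive sampling helps in estimating a univariate convex function uniformly.

None of these characterizes the difficulty of a general context sequence.

### 1.3 Deconfounded Localization

Our algorithm maintains ellipsoids that approximate the sets of near-optimal arms for the population. Within each context it surveys the reward function around these ellipsoids. It does so by maximizing a grid of tilted versions of that function, with one tilt for each slope that the other contexts might contribute. A new ellipsoid is formed once the surveyed contexts span $X_{\rm pop}$. Surveys made at different times and in different ellipsoids can be combined, which is what allows arbitrary sequences.

### 1.4 Theoretical Results

Let $L\ge1$ be the lag with which rewards are observed, so that $L=1$ means no delay. Put $q=p/4$, set $V_t=1$ for $t\le0$, and define the *discounted variance* by

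$$V_t^{1+q}=X_{\rm pop}^\top\Big(\Sigma^{-1}+\sum_{s=1}^t V_{s-L}^{-q}\,x_sx_s^\top\Big)^{-1}X_{\rm pop},\qquad t\ge1. \tag{2}$$

Here $\Sigma^{-1}$ is the second moment matrix of the population. Setting $p=0$ recovers (1).

To interpret (2), note that accuracy $\sqrt{V_t}$ confines the maximizer of a quadratic to a region of volume about $V_t^q$. Equation (2) amounts to giving observation $s$ the weight $(V_t/V_{s-L})^q$. This is roughly the chance that it was placed in the region that still matters at time $t$.

1. *A lower bound for every sequence and delay.* Every policy has worst-case simple regret at least of order $\sqrt{V_T/\log(2/V_T)}$, even for smooth, strongly concave rewards. The bound holds on average under an explicit prior. It therefore covers Bayesian policies, including DTS, that are given this prior and the entire context sequence.

2. *A matching algorithm.* Deconfounded localization has simple regret $\tilde O(\sqrt{V_T})$. This holds for all continuous concave rewards if $L=1$, and for smooth, strongly concave rewards for every $L$.

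3. *Exponents for calendars.* In the same two settings, consider a fixed calendar with equal daily traffic that permits $m$ successive passes through contexts spanning $X_{\rm pop}$. Its minimax simple regret is
$$\tilde\Theta\big(T^{-\frac12(1-\rho^m)}\big),\qquad \rho=\frac p{p+4}. \tag{3}$$

Our constants depend on $p$ and on the finite context set, whereas the bound for DTS is nearly free of the context dimension. We make no claim of computational efficiency. We also leave open the exact rate for nonsmooth rewards with delay, where Section C shows that (2) can be too optimistic.

## A Problem Formulation

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^p$, with $p\ge1$. The arm set $\mathcal A$ is compact and convex, and $\mathbb B\subseteq\mathcal A\subseteq r\mathbb B$. The context set $\mathcal X$ is finite and spans $\mathbb R^d$. The features include an intercept, meaning that some $u_\circ$ has $\langle u_\circ,x\rangle=1$ for all $x\in\mathcal X$. The known population distribution $w$ gives positive weight to every context. Put

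$$X_{\rm pop}=\sum_x w(x)x,\qquad \Sigma^{-1}=\sum_xw(x)xx^\top .$$

An instance is a map $\theta:\mathcal A\to\mathbb R^d$. The mean reward in context $x$ and the population reward are

$$f_x(a)=\langle\theta(a),x\rangle,\qquad F(a)=\langle\theta(a),X_{\rm pop}\rangle=\sum_xw(x)f_x(a).$$

Primes denote the same objects for a second instance $\theta'$. We consider two classes.

- $\Theta$ contains the instances for which every $f_x$ is continuous, concave and $[0,1]$-valued.
- $\Theta_{\rm sm}\subset\Theta$ contains those for which every $f_x$ is also $C^2$, with $\kappa^{-1}I\preceq-\nabla^2f_x\preceq\kappa I$ on $\mathcal A$. Here $\kappa\ge4r^2$ is fixed.

Constants $c,C>0$ depend only on $(p,r,\mathcal X,w,\kappa)$ and may change between lines.

**Sequential learning.** Fix $x_{1:T}\in\mathcal X^T$, with $T\ge2$. In period $t$ the policy plays $A_t\in\mathcal A$ and generates the reward $R_t=f_{x_t}(A_t)+W_t$, where the $W_t$ are independent standard normal variables. The arm $A_t$ may depend on $R_{1:t-L}$, on a random seed, and on all of $x_{1:T}$. After all rewards arrive, the policy selects an arm $\hat A$.

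**Performance measure.** The simple regret is $\Delta_T=\max F-F(\hat A)$. For a class $\Theta_0$, let $\mathcal R(\Theta_0)$ be the infimum over policies of $\sup_{\theta\in\Theta_0}\mathbb E_\theta[\Delta_T]$.

**Theorem 1.** *Suppose that either* (a) *$\Theta_0=\Theta$ and $L=1$, or* (b) *$\Theta_0=\Theta_{\rm sm}$ and $L\ge1$ is arbitrary. Then, for every $x_{1:T}\in\mathcal X^T$,*

$$c\sqrt{\frac{V_T}{\log(2/V_T)}}\ \le\ \mathcal R(\Theta_0)\ \le\ C(\log T)^{2+p/2}\sqrt{V_T}.$$

*The upper bound is attained by a policy whose choice of $A_t$ does not use $x_t,\dots,x_T$.*

Sections D and E prove the two bounds.

**Properties of the discounted variance.** Write $N_t=1/V_t$ and

$$M_t(x)=w(x)+\sum_{s\le t:\,x_s=x}N_{s-L}^q .$$

The variational formula for an inverse quadratic form turns (2) into

$$N_t^{1+q}=\min\Big\{\sum_xM_t(x)\langle u,x\rangle^2:\ \langle u,X_{\rm pop}\rangle=1\Big\}. \tag{4}$$

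This also holds at $t=0$, by Jensen's inequality and the choice $u=u_\circ$. Hence $N_t$ is nondecreasing and at least 1. Taking $u=u_\circ$ gives $N_t\le t+1$. Since $1\le N_{s-L}\le N_T$, comparison with (1) gives

$$V\le V_T\le V^{4/(p+4)}.$$

Call $\mathcal I\subseteq\mathcal X$ *identifying* if its span contains $X_{\rm pop}$. Call $u$ *admissible* if $\langle u,X_{\rm pop}\rangle=1$ and $\max_x|\langle u,x\rangle|\le U$. As $\mathcal X$ has finitely many subsets, we can fix $U\ge1$, depending only on $(\mathcal X,w)$, with the following properties.

- **(U1)** If $\mathcal I$ is identifying, then $X_{\rm pop}=\sum_{x\in\mathcal I}\alpha_xx$ with $\sum|\alpha_x|\le U$.
- **(U2)** If $\mathcal I$ is not identifying, then some admissible $u$ is orthogonal to $\mathcal I$.

**Lemma 1.** *Let $C_0=|\mathcal X|U^4$ and $t\ge0$.*

(i) *If $M_t\ge Q$ on an identifying set, then $N_t^{1+q}\ge Q/U^2$.*

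(ii) *The set $\{x:M_t(x)\ge N_t^{1+q}/C_0\}$ is identifying.*

(iii) *Some admissible $u$ satisfies $\sum_xM_t(x)\langle u,x\rangle^2\le C_0N_t^{1+q}$.*

*Proof.* By (U1), every $u$ feasible in (4) has $|\langle u,x\rangle|\ge1/U$ for some $x$ in any given identifying set. This proves (i).

Let $Q$ be the largest number for which $\{M_t\ge Q\}$ is identifying. Then $\{M_t>Q\}$ is not identifying, and the vector given by (U2) satisfies

$$N_t^{1+q}\le\sum_xM_t(x)\langle u,x\rangle^2\le|\mathcal X|U^2Q\le C_0N_t^{1+q}.$$

This proves (ii) and (iii). ∎

## B Deconfounded Localization

We use John's theorem [John, 1948]: the ellipsoid $o+E$ of largest volume inside a convex body $S\subset\mathbb R^p$ satisfies $S\subseteq o+pE$. Throughout, $E$ denotes a nondegenerate ellipsoid centered at the origin. Define

$$\operatorname{core}S=\tfrac34S+\tfrac14o,\qquad\text{so that}\qquad\operatorname{core}S+\tfrac14E\subseteq S .$$

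For $0<\epsilon\le1$, let $S_\theta(\epsilon)=\{a\in\mathcal A:F(a)\ge\max F-\epsilon\}$. This is a convex body. With $\Gamma=32p$, call $b+E$ an *$\epsilon$-frame* for $\theta$ if

$$b+E\subseteq S_\theta(\epsilon)\subseteq b+\Gamma E .$$

The center of an $\epsilon$-frame has regret at most $\epsilon$. The John ellipsoid of $\mathcal A$ is a 1-frame for every instance.

Localization by ellipsoids is classical [Nemirovski and Yudin, 1983]. The difficulty here is that $F$ cannot be queried, and one context may disappear before another appears. Two lemmas, proved in Section E, deal with this. The first says that a context can be measured accurately near the population optimum before that optimum has been located.

**Lemma 2** (Survey). *There is a constant $c_1\in(0,1]$ with the following property. Given $0<\epsilon'\le\epsilon\le1$ and an ellipsoid $b+E\subseteq\mathcal A$, a deterministic procedure asks for function values at no more than*

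$$C(\epsilon/\epsilon')^{p/2}\log^p(2/\epsilon')$$

*points of $\mathcal A$. Suppose that $\theta,\theta'\in\Theta$, that $b+E$ is an $\epsilon$-frame for $\theta$, and that for some $x$ all answers are within $c_1\epsilon'$ of both $f_x$ and $f'_x$. Then*

$$|f_x-f_x'|\le\frac{\epsilon'}{8U}\quad\text{on }\operatorname{core}S_\theta(\epsilon').$$

*For $\theta,\theta'\in\Theta_{\rm sm}$, the same holds for a procedure that fixes all its points in advance.*

The region in the conclusion does not depend on the frame that was used. The second lemma turns agreement on such regions into a new frame.

**Lemma 3** (Refocusing). *Let $\theta,\theta'\in\Theta$, and suppose $|F-F'|\le\epsilon/8$ on the cores of both $S_\theta(\epsilon)$ and $S_{\theta'}(\epsilon)$. Let $a'$ maximize $F'$, and let $o'+E'$ be the John ellipsoid of $S_{\theta'}(\epsilon)$. Then*

$$\tfrac12(a'+o')+\tfrac14E' \tag{5}$$

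*is an $\epsilon$-frame for $\theta$.*

**Tasks.** Let $J=\lceil\log_2(T+1)\rceil$ and $\epsilon_j=2^{-j}$. There is a task $(i,j,x)$ for each $0\le i<j\le J$ and $x\in\mathcal X$. It *opens* when frame $i$ is created. It then runs the survey from frame $i$ with $(\epsilon,\epsilon')=(\epsilon_i,\epsilon_j)$. In case (b) it uses the version with points fixed in advance.

Each query is answered by averaging $k_j=\lceil C4^j\log T\rceil$ fresh rewards from context $x$ and rounding to the nearest multiple of $c_1\epsilon_j/2$. Rounding leaves only countably many answer histories, so the choices below are measurable. An instance in $\Theta_0$ is *consistent* if it matches every answer so far to within that answer's tolerance $c_1\epsilon_j$.

**Algorithm 1: Deconfounded localization**

1. Let frame 0 be the John ellipsoid of $\mathcal A$.
2. In each period, draw a task $(i,j,x)$ uniformly at random. If it is open and still needs pulls, play its next point, and credit the pull to the task if $x_t$ turns out to equal $x$. If it is not open or needs no pulls, play the center of the frame with the highest index.
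3. After each reward arrives, examine every $j$ that has no frame. Suppose the contexts $x$ with a finished task $(\cdot,j,x)$ form an identifying set. Then choose a consistent $\theta'$ and define frame $j$ by (5) with $\epsilon=\epsilon_j$. If no instance is consistent, copy frame 0 instead.
4. After processing all rewards, select the center of the frame with the highest index.

Like DTS, the algorithm needs the context only after it has acted.

## C Failure of Nonadaptive Designs

For finitely many arms, uniform randomization is a safe fallback. For concave rewards it loses a power of $T$, because it cannot locate a kink. The next lemma is a standard two-point argument; see Simchowitz et al. [2018] for the same phenomenon in regression.

**Lemma 4.** *For every context sequence, a policy whose arms $A_{1:T}$ do not depend on the rewards satisfies*

$$\sup_{\theta\in\Theta}\mathbb E_\theta[\Delta_T]\ge \frac{T^{-1/(p+2)}}{28r}.$$

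*Proof.* Let $\epsilon=\frac14T^{-1/(p+2)}$ and draw $z$ uniformly from $\frac12\mathbb B$. In every context use the reward $1-g_\pm/(2r)$, where

$$g_\pm(a)=\max\{|a-z|,\ \epsilon\pm\tfrac12(a_1-z_1)\}.$$

We have $g_++g_-\ge2\epsilon$ and $\min g_\pm\le2\epsilon/3$. So the two regrets of any arm sum to at least $\epsilon/(3r)$.

The two rewards differ by at most $\epsilon$, and only within distance $2\epsilon$ of $z$. Each $A_t$ lands there with probability at most $(4\epsilon)^p$. The Kullback–Leibler divergence between the two joint laws of $z$ and the data is therefore at most $T(4\epsilon)^p\epsilon^2/2=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The two expected regrets thus sum to at least $\frac78\cdot\frac{\epsilon}{3r}$. ∎

When $L=T$, every policy is nonadaptive. For a balanced sequence, $\sqrt{V_T}$ is then of order $T^{-2/(p+4)}$, which is smaller than the bound in Lemma 4. So case (b) of Theorem 1 does not extend to all of $\Theta$.

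## D Result 1: A Lower Bound for Every Context Sequence

We hide the best arm behind a chain of perturbations, each of which points to the location of the next. Each perturbation acts along its own direction in context space. That direction is chosen to be nearly invisible for as long as possible.

### D.1 A Family of Hard Priors

Fix a smooth radial function $\chi:\mathbb R^p\to[0,1]$ that equals 1 on $\frac12\mathbb B$ and 0 outside $\mathbb B$. Using the same radial profile in every dimension, $|\nabla\chi|$ and $\|\nabla^2\chi\|$ are at most a universal constant $C_\chi\ge2$. Put

$$\gamma=\frac1{6C_\chi U}\le\frac1{12},\qquad \beta=\frac1{2r^2}.$$

**Lemma 5.** *Let $u_0,\dots,u_m$ be admissible. Let $h_0=1$ and $0<h_{j+1}\le h_j/4$. Let $\ell(t)\in\{0,\dots,m\}$ be nondecreasing in $t\le T$, with $\ell(t)=0$ for $t\le0$. Suppose that*

$$\sum_{j=0}^m h_j^4\sum_{1\le t\le T:\ \ell(t)\le j}\langle u_j,x_t\rangle^2\Big(\frac{h_j}{\gamma h_{\ell(t-L)}}\Big)^p\le1. \tag{6}$$

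*Then there is a prior on $\Theta_{\rm sm}$ under which every policy has $\mathbb E[\Delta_T]\ge\beta\gamma^2h_m^2/64$.*

*Proof.* **The prior.** Draw $Z_0,\dots,Z_m$ independently and uniformly from $\mathbb B$. Set $a_0=0$ and $a_{j+1}=a_j+\gamma h_jZ_j$. Define

$$\psi_j(a)=\gamma h_j\langle Z_j,a-a_j\rangle\,\chi\Big(\frac{a-a_j}{h_j}\Big),\qquad
\theta(a)=\Big(\frac12-\frac\beta2|a|^2\Big)u_\circ+\beta\sum_{j=0}^m\psi_j(a)u_j .$$

The Hessian of $\psi_j$ has norm at most $3\gamma C_\chi=1/(2U)$. It vanishes outside the shell $h_j/2\le|a-a_j|\le h_j$. The ball $a_{j+1}+h_{j+1}\mathbb B$ lies in the interior of $a_j+\frac12h_j\mathbb B$, so these shells are disjoint. Consequently

$$\tfrac\beta2I\preceq-\nabla^2f_x\preceq\tfrac{3\beta}2I\quad\text{for every }x.$$

Also $|\psi_j|\le\gamma h_j^2$, which gives $0\le f_x\le1$. Hence $\theta\in\Theta_{\rm sm}$.

All the cutoffs equal 1 near $a_{m+1}$, so

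$$\nabla F(a_{m+1})=\beta\Big(-a_{m+1}+\sum_j\gamma h_jZ_j\Big)=0 .$$

Strong concavity then gives

$$\Delta_T\ge\tfrac\beta4|\hat A-a_{m+1}|^2. \tag{7}$$

**A censored experiment.** Let $\mathbb P$ be the joint law of $Z_{0:m}$, the seed and the rewards. Let $\mathbb Q$ be the law obtained when the terms with $j\ge\ell(t)$ are deleted from the mean of $R_t$.

Under $\mathbb Q$, the pair $(\hat A,a_m)$ is independent of $Z_m$. Therefore

$$\mathbb Q\big(|\hat A-a_{m+1}|\le\gamma h_m/2\big)\le2^{-p}\le\tfrac12. \tag{8}$$

The chain rule gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac{\beta^2}2\sum_{t=1}^T\mathbb E_{\mathbb Q}\Big(\sum_{j\ge\ell(t)}\langle u_j,x_t\rangle\psi_j(A_t)\Big)^2 .$$

Fix $t$ and put $i=\ell(t-L)$. Under $\mathbb Q$, the arm $A_t$ is a function of $Z_0,\dots,Z_{i-1}$, the noise and the seed. For $j\ge\ell(t)\ge i$, the variable $Z_j$ is centered and independent of $(A_t,Z_0,\dots,Z_{j-1})$. Since $\psi_j$ is linear in $Z_j$, the cross terms in the square have mean zero.

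For the diagonal terms,

$$\mathbb E_{\mathbb Q}\,\psi_j(A_t)^2\le\gamma^2h_j^4\,\mathbb Q(|A_t-a_j|\le h_j)\le\gamma^2h_j^4\Big(\frac{h_j}{\gamma h_i}\Big)^p .$$

The last step is trivial if $j=i$. If $j>i$, condition on the noise, the seed and all the $Z$'s other than $Z_i$. Then $A_t$ is fixed and $a_j$ is uniform on a ball of radius $\gamma h_i$.

By (6), the divergence is at most $\beta^2\gamma^2/2\le1/8$. Pinsker's inequality and (8) give $\mathbb P(|\hat A-a_{m+1}|>\gamma h_m/2)\ge1/4$. Now apply (7). ∎

### D.2 Proof of the Lower Bound in Theorem 1

Take $h_j=4^{-j}$, and let $K\ge1$ be chosen below. For $t\ge1$ set

$$\ell(t)=\min\{j\ge0:h_j^{-4}\ge KN_t\},\qquad m=\ell(T).$$

Then $h_{\ell(t)}^{-4}\le256KN_t$ for all $t\le T$, including $t\le0$.

Fix $j\le m$. If no period has $\ell(t)\le j$, take $u_j=u_\circ$. Otherwise let $t_j$ be the last such period, and take $u_j$ from Lemma 1(iii) at time $t_j$. Since $h_j^{-4}\ge KN_{t_j}$, the $j$th term of (6) is at most

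$$\frac{\gamma^{-p}(256K)^q}{(KN_{t_j})^{1+q}}\sum_{t\le t_j}N_{t-L}^q\langle u_j,x_t\rangle^2\le\frac{\gamma^{-p}\,256^q\,C_0}{K}.$$

There are at most $2+\log_{256}(KN_T)$ terms. So (6) holds with $K=C\log(2N_T)$ for a sufficiently large $C$. Lemma 5 gives regret at least $c\,h_m^2\ge c\,(KN_T)^{-1/2}$. As $\Theta_{\rm sm}\subset\Theta$, this covers both cases. ∎

## E Result 2: Deconfounded Localization Attains the Lower Bound

### E.1 Minimization with Inexact Values

We first record a form of classical section search that needs no Lipschitz condition.

**Lemma 6.** *Let $\mathcal K\subset\mathbb R^p$ be nonempty, compact and convex. Let $h$ be convex and lower semicontinuous on $\mathcal K$, with oscillation at most $H$. A deterministic procedure using $C\log^p(2+H/\tau)$ values of $h$, each accurate to $\tau$, finds $\min_{\mathcal K}h$ to within $3^p\tau$.*

*Proof.* First let $\mathcal K=[0,1]$. Choose the least $n\ge2$ with $H(2/3)^n\le\tau$. Repeat the following $n$ times: query the two trisection points of the current interval, and delete the outer third next to the larger answer. Report the smallest answer seen. It suffices to show that some queried point has value at most $h(a^*)+2\tau$, where $a^*$ is a minimizer.

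Suppose $a^*$ is deleted, say with $a^*\le a_1<a_2$, where $a_1,a_2$ are the trisection points. Then $h(a_2)\le h(a_1)+2\tau$ and $a_1-a^*\le a_2-a_1$. Convexity gives $h(a_1)\le h(a^*)+2\tau$.

Suppose instead that $a^*$ survives, and assume by symmetry that $a^*\le1/2$. The right endpoint of the final interval is less than 1, so it was queried. By convexity its value is at most $h(a^*)+2H(2/3)^n$.

For $p>1$, minimizing over the last $p-1$ coordinates gives a convex, lower semicontinuous function of the first, with oscillation at most $H$. Evaluate that function recursively and apply the one-dimensional procedure. A degenerate interval needs only one evaluation. ∎

### E.2 Proof of Lemma 2

Use affine coordinates in which the frame is $\mathbb B$, and put $\mathcal K=\mathcal A\cap\Gamma\mathbb B$. Then $\mathbb B\subseteq S_\theta(\epsilon)\subseteq\mathcal K$. Set

$$g_x=-f_x/\epsilon,\qquad G=\sum_xw(x)g_x,\qquad\eta=\epsilon'/\epsilon,\qquad\tau=c_1\eta .$$

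After rescaling, the answers are within $\tau$ of both $g_x$ and $g_x'$. On $\mathcal K$, define $h=g_x+\frac12|\cdot|^2$ and $h'=g'_x+\frac12|\cdot|^2$.

**Step 1: slopes are bounded near the optimum.** Put $\delta=\eta/(8p)$, and call a point $a$ *deep* if $a+\delta\mathbb B\subseteq S_\theta(\epsilon')$.

If $a^*$ maximizes $F$, then $S_\theta(\epsilon')$ contains $(1-\eta)a^*+\eta\mathbb B$. Its John ellipsoid therefore has all semiaxes at least $\eta/p$. Hence, for every $a\in\operatorname{core}S_\theta(\epsilon')$, the points $a$ and $a\pm\delta e_i$ are deep, where $e_i$ are the coordinate vectors.

Let $a$ be deep. For every context $x$ choose subgradients $v_x\in\partial g_x(a)$ and $v_x^0\in\partial g_x(0)$. Their $w$-averages are subgradients of $G$ at $a$ and at 0. The function $G$ varies by at most $\eta$ on $a+\delta\mathbb B$ and by at most 1 on $\mathbb B$. So these averages have norms at most $8p$ and 1, respectively.

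The functions

$$\tilde g_x(z)=g_x(z)-g_x(0)-\langle v_x^0,z\rangle$$

are nonnegative, and their $w$-average is at most 2 on $\mathbb B$. The numbers $\langle v_x-v_x^0,a\rangle$ are nonnegative by monotonicity of subgradients, and their $w$-average is at most $(8p+1)\Gamma$. For $z\in\mathbb B$ it follows that

$$\langle v_x-v_x^0,z\rangle\le\tilde g_x(z)-\tilde g_x(a)+\langle v_x-v_x^0,a\rangle\le\frac{2+(8p+1)\Gamma}{w(x)} .$$

The survey begins by querying $0,e_1,\dots,e_p$. Let $\hat v_i$ be the rescaled answer at $e_i$ minus the rescaled answer at 0. Since $0\le\tilde g_x(e_i)\le2/w(x)$, we have $\|\hat v-v_x^0\|_\infty\le2/w(x)+2$. Together with $|a|\le\Gamma$, this yields a constant $C_1$, depending only on $p$ and $w$, such that

$$\|y-\hat v\|_\infty\le C_1\quad\text{for every deep }a\text{ and every }y\in\partial h(a). \tag{9}$$

**Step 2: learn the conjugate.** This step is a functional form of the polytope approximations of Dudley [1974] and Bronshtein and Ivanov [1975]. Define

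$$\phi(y)=\max_{a\in\mathcal K}\{\langle y,a\rangle-h(a)\},$$

and define $\phi'$ from $h'$ in the same way. Divide the cube $Y=\hat v+[-C_1-2,C_1+2]^p$ into cubes of side at most $\sqrt\tau$, using at most $C\tau^{-p/2}$ vertices.

At each vertex $y$, the survey applies Lemma 6 to $h-\langle y,\cdot\rangle$ with $H=C/\epsilon$. This bounds the oscillation for both $h$ and $h'$, because $\|\hat v\|_\infty\le1/\epsilon+2$. The total number of queries is as claimed. The same run is valid for $h$ and for $h'$, so $|\phi-\phi'|\le2\cdot3^p\tau$ at every vertex.

The function $\phi$ is convex, and so is

$$\tfrac12|y|^2-\phi(y)=\min_{a\in\mathcal K}\{g_x(a)+\tfrac12|a-y|^2\}.$$

Write any $y\in Y$ as the mean of a random vertex $\xi$ of its small cube. Jensen's inequality for these two functions gives

$$\phi(y)\le\mathbb E\phi(\xi)\le\phi(y)+p\tau/2 .$$

The same holds for $\phi'$. Hence

$$|\phi-\phi'|\le\zeta:=(2\cdot3^p+p)\tau\quad\text{on }Y .$$

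Choose $c_1$ small enough that $\zeta\le\min\{\delta/2,\ \eta/(8U)\}$.

**Step 3: conjugate back.** Let

$$\bar h(z)=\max_{y\in Y}\{\langle y,z\rangle-\phi'(y)\}.$$

By (9), the same expression with $\phi$ in place of $\phi'$ equals $h(z)$ at deep points. So $|\bar h-h|\le\zeta$ at deep points.

Fix $a$ in the core, and let $y$ attain the maximum defining $\bar h(a)$. For $y^\pm\in\partial h(a\pm\delta e_i)$,

$$\pm\delta y_i\le\bar h(a\pm\delta e_i)-\bar h(a)\le h(a\pm\delta e_i)-h(a)+2\zeta\le\pm\delta y_i^\pm+\delta .$$

By (9), $\|y-\hat v\|_\infty\le C_1+1$, so $y$ is interior to $Y$. It therefore maximizes the concave function $\langle\cdot,a\rangle-\phi'$ over all of $\mathbb R^p$. A closed convex function equals its biconjugate, so $\bar h(a)=h'(a)$. Thus

$$|g_x(a)-g'_x(a)|=|h(a)-h'(a)|\le\eta/(8U),$$

which is the claim.

**The smooth case.** Strong concavity places $S_\theta(\epsilon)$ in a ball of radius $\sqrt{2\kappa\epsilon}$ in the original coordinates. In frame coordinates, $D=g_x-g_x'$ therefore has Hessian norm at most $4\kappa^2$.

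Take $c_1\le1/4$ and put $s=\sqrt\tau\le1/2$. The survey queries a fixed $s$-net of $\mathcal K$, which has at most $C\tau^{-p/2}$ points. On the net, $|D|\le2\tau$.

Fix $a\in\mathcal K$ and a unit vector $v$ with $\nabla D(a)=|\nabla D(a)|v$. The points $(1-2s)a\pm2sv$ lie in $\mathcal K$. Their nearest net points $z_\pm$ satisfy $|z_\pm-a|\le Cs$ and $\langle v,z_+-z_-\rangle\ge2s$. Taylor's theorem gives

$$|D(a)+\langle\nabla D(a),z_\pm-a\rangle|\le C\tau .$$

Subtracting the two expressions yields $|\nabla D(a)|\le Cs$, and then $|D(a)|\le C\tau$. These constants do not depend on $c_1$, so a small enough $c_1$ finishes the proof. ∎

### E.3 Proof of Lemma 3

Write $S=S_\theta(\epsilon)$ and $S'=S_{\theta'}(\epsilon)$. Let $a^*$ maximize $F$, and let $o$ be the John center of $S$.

The point $\frac34a^*+\frac14o$ lies in $\operatorname{core}S$ and has regret at most $\epsilon/4$. So $\max F'\ge\max F-3\epsilon/8$. By symmetry,

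$$|\max F-\max F'|\le3\epsilon/8 .$$

The set $P=\frac12a^*+\frac14S+\frac14o$ lies in $\operatorname{core}S$, and $F\ge\max F-\epsilon/2$ on it. Hence, on $P$,

$$F'\ge\max F-5\epsilon/8\ge\max F'-\epsilon .$$

That is, $P\subseteq S'$. Symmetrically, $\frac12a'+\frac14S'+\frac14o'\subseteq S$. With $b=\frac12(a'+o')$, this gives $b+\frac14E'\subseteq S$. Finally,

$$S-b\subseteq S-S=4(P-P)\subseteq4(S'-S')\subseteq8pE'=\Gamma\cdot\tfrac14E' .\qquad∎$$

### E.4 Proof of the Upper Bound in Theorem 1

**Frames are valid.** We claim that frame $j$ is an $\epsilon_j$-frame for every instance $\theta$ that is consistent when the frame is created. We use induction on the order of creation.

The consistent set only shrinks, so all earlier frames are valid for both $\theta$ and the chosen $\theta'$. For each context in the identifying set, apply Lemma 2 to $(\theta,\theta')$ and to $(\theta',\theta)$. This gives $|f_x-f'_x|\le\epsilon_j/(8U)$ on both cores. By (U1), $|F-F'|\le\epsilon_j/8$ there. Lemma 3 completes the induction.

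**A good event.** Let $n_{\rm task}\le|\mathcal X|J^2$ be the number of tasks. We may generate the noise from a separate i.i.d. stream for each task. A Gaussian tail bound, with a union bound over the first $T$ answers of each task, shows that the true instance remains consistent with probability at least $1-1/T$. This fixes the constant in $k_j$.

The task draws are independent and the contexts are fixed. By Chernoff's bound, the following also holds with probability at least $1-1/T$. For every task $(i,j,x)$ and every time interval containing $n\ge Cn_{\rm task}\log T$ occurrences of $x$, the task is drawn on at least $n/(2n_{\rm task})$ of them. We work on both events.

Put $\nu_j=4^j$. By Lemma 2, task $(i,j,x)$ needs at most $C(\log T)^{p+1}\nu_j^{1+q}/\nu_i^q$ pulls. It never waits for an answer, because either $L=1$ or its points are fixed in advance. So, with $\Lambda=C(\log T)^{p+3}$, we have:

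> (∗) If task $(i,j,x)$ is open during at least $\Lambda\nu_j^{1+q}/\nu_i^q$ occurrences of $x$ up to period $t$, then it is finished once $R_t$ has been processed.

**The algorithm tracks the recursion.** Let $\hat N_t=\nu_j$, where $j$ is the highest index of a frame after $R_t$ has been processed. Set $\hat N_t=1$ for $t\le0$. We claim that

$$\hat N_t\ge N_t/K\quad\text{for all }t\le T,\qquad\text{where }K=2\cdot4^{1+q}C_0J\Lambda .$$

Suppose the claim first fails at $t$. Let $j$ be the least index with $\nu_j\ge N_t/K$. Then $1\le j\le J$ and $\hat N_t<\nu_j<4N_t/K$.

Take any $x$ in the identifying set of Lemma 1(ii). Since $N_t>K\ge2C_0$, we have $M_t(x)-w(x)\ge N_t^{1+q}/(2C_0)$. The claim at earlier times gives

$$\sum_{s\le t:\,x_s=x}\hat N_{s-L}^q\ \ge\ \frac{N_t^{1+q}}{2C_0K^q}\ \ge\ J\Lambda\,\nu_j^{1+q}.$$

Each $\hat N_{s-L}$ in this sum is one of $\nu_0,\dots,\nu_{j-1}$. So, for some $i<j$, at least $\Lambda\nu_j^{1+q}/\nu_i^q$ of the terms have $\hat N_{s-L}=\nu_i$. Task $(i,j,x)$ is open in all those periods, and by (∗) it finishes.

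This holds for every $x$ in an identifying set. Frame $j$ therefore exists once $R_t$ has been processed, which contradicts $\hat N_t<\nu_j$.

On the good event, $\Delta_T\le\hat N_T^{-1/2}\le\sqrt{KV_T}$, and $K\le C(\log T)^{p+4}$. The complement contributes at most $2/T$ to the expected regret. This term is absorbed because $V_T\ge1/(T+1)$. ∎

## F Result 3: Exponents for Calendars

### F.1 Equal Daily Traffic

A calendar has $B$ days of $n$ periods each, so $T=Bn$. Day $b$ has context $z_b$. Rewards are delayed by an integer number $\lambda\ge0$ of days, so $L=\lambda n+1$.

Set $b_0=1-\lambda$. Let $b_{j+1}$ be the first day $b\le B$ for which $\{z_{b_j+\lambda},\dots,z_b\}$ is identifying. The *number of passes* $m$ is the last index for which $b_m$ exists. Recall that $\rho=p/(p+4)=q/(1+q)$.

**Corollary 1.** *Suppose that $1\le m\le n$. Then*

$$\big(\lfloor n/m\rfloor/U^2\big)^{1-\rho^m}\le N_T\le2U^2\,T^{1-\rho^m}.$$

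*In particular, in either case of Theorem 1, a fixed calendar has the minimax rate (3) as $n\to\infty$. Moreover,*

$$\mathcal R(\Theta_{\rm sm})\ge\frac{\gamma^{2m+2}}{128r^2}\,T^{-\frac12(1-\rho^m)}, \tag{10}$$

*where $\gamma$ does not depend on $p$.*

*Proof.* Put $b_{m+1}=B+1$. For $0\le j\le m$, property (U2) gives an admissible $u_j$ orthogonal to the contexts of days $b_j+\lambda,\dots,b_{j+1}-1$. Consider a period $t$ before day $b_{j+1}$ with $\langle u_j,x_t\rangle\ne0$. It must precede day $b_j+\lambda$, so

$$j\ge1\quad\text{and}\quad t-L\le(b_j-1)n. \tag{11}$$

*Upper bound on $N_T$.* Let $\bar N_j=N_{(b_{j+1}-1)n}$. Using $u_j$ in (4) gives $\bar N_0\le U^2$ and $\bar N_j^{1+q}\le2U^2T\bar N_{j-1}^q$. Iterating bounds $N_T=\bar N_m$.

*Lower bound on $N_T$.* Let $k=\lfloor n/m\rfloor$ and $t_j=(b_j-1)n+jk$. For $j<m$, the interval $[t_j+L,t_{j+1}]$ contains at least $k$ periods of each of the days $b_j+\lambda,\dots,b_{j+1}$. Lemma 1(i) gives $N_{t_{j+1}}^{1+q}\ge kN_{t_j}^q/U^2$. Iterate from $N_{t_0}=1$.

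*Proof of (10).* Apply Lemma 5 with the vectors $u_j$ above and with

$$h_j=\gamma^jT^{-(1-\rho^j)/4}.$$

Let $\ell(t)$ count the indices $j\in\{1,\dots,m\}$ with $t>(b_j-1)n$. By (11), the term $j=0$ of (6) vanishes. Since $q(1-\rho)=\rho$, each term $j\ge1$ is at most

$$h_j^4\,TU^2\Big(\frac{h_j}{\gamma h_{j-1}}\Big)^p=U^2\gamma^{4j}.$$

These terms sum to less than 1. ∎

In Example 1, $\rho=1/5$. A Monday start has $m=1$, a Wednesday start has $m=2$, and $W$ weeks have $m\ge2W-1$. This gives the table.

Now take seven linearly independent day contexts and an experiment of $W$ weeks. Then

$$m=\Big\lfloor\frac{7W-1+\lambda}{6+\lambda}\Big\rfloor .$$

Fix $p$ and $\lambda$, and assume either case of Theorem 1. By Corollary 1, the number of weeks that is necessary and sufficient for regret $\tilde O(T^{-1/2})$ is

$$(1+o(1))\,\frac{6+\lambda}{7}\cdot\frac{\log\log T}{\log(1+4/p)} .$$

For a fixed number of weeks there is a curse of dimensionality. If $\mathcal A=\mathbb B$, then (10) and the inequality $1-\rho^m\le4m/(p+4)$ show that regret at most $\gamma^{2m+2}/256$ requires $T\ge2^{(p+4)/(2m)}$.

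### F.2 Unequal Traffic

For general sequences, the number of passes does not determine the rate.

**Corollary 2.** *Let $\mathcal X=\{x,x'\}$ consist of two linearly independent contexts, and let $L=1$. If $n_1\ge1$ periods of $x$ are followed by $n_2\ge1$ periods of $x'$, then*

$$\mathcal R(\Theta)=\tilde\Theta\big(n_1^{-2/(p+4)}+n_2^{-1/2}\big).$$

*Proof.* Neither context is identifying alone. By Lemma 1, $N_t^{1+q}\asymp\min\{M_t(x),M_t(x')\}$. So $N_t\le C$ during the first run, and $M_t(x)\asymp n_1$ from then on. Since $M_T(x')\le1+n_2N_T^q$, we get $N_T\le C\min\{n_1^{1-\rho},n_2\}$.

During the second run, as long as $M_t(x')\le M_t(x)$, we have

$$M_{t+1}(x')\ge M_t(x')+cM_t(x')^\rho .$$

As $M_t(x')\ge w(x')$, the quantity $M_t(x')^{1-\rho}$ then grows by at least a constant in each period. Hence $N_T\ge c\min\{n_1^{1-\rho},n_2\}$. Now apply Theorem 1. ∎

The first context must be measured wherever the best arm might lie, while the second can be measured near the best arm. The context with more traffic should therefore come first.
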